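# Test Bids and Refunds Make Sealed-Bid Ad Auctions Credible, Truthful in Expectation and Nearly Optimal for Independent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A demand-side platform (DSP) can use test bids to measure the Incentive Compatibility (IC) regret of a publisher's black-box auction. We show that test bids can also bring this regret to zero, against a publisher who commits to no auction and maximizes its expected revenue. We consider risk-neutral advertisers with independent single-parameter values of finite mean, under any downward-closed feasibility constraint. Each advertiser has a DSP that is trusted to follow a public contract. With probability $\gamma$ the DSP secretly lowers the bid, using the resampling procedure of Babaioff, Kleinberg and Slivkins. A winner pays its bid, unless the bid was a test, in which case it receives a refund.

For regular priors we prove that every best response of the publisher is almost surely a monotone allocation. The resulting sealed-bid auction is credible, truthful in expectation, and earns a $1-\gamma$ fraction of the optimal revenue. The contract depends on neither the priors nor the constraint. If each DSP knows its advertiser's prior, regularity can be dropped at an arbitrarily small further loss. Refunds of $L$ times the value thus give a loss of $1/L$. We prove that this order is optimal under every non-matroid constraint, among protocols with any number of rounds in which each DSP talks only to the publisher and without cryptography.

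## 1 Introduction

An advertiser who buys impressions through a demand-side platform (DSP) rarely sees the auction that sets its price. The publisher may announce a second-price auction and then raise the reserve after reading the bids. Feng, Schrijvers and Sodomka [10] proposed to detect such practices by placing test bids and estimating
$$\text{IC regret}(v_i)=\max_{b_i}\ \mathbb E_{b_{-i}}\big[u_i(b_i,b_{-i})-u_i(v_i,b_{-i})\big],$$
the most that advertiser $i$ with value $v_i$ can gain by misreporting. They motivate their DSP problem by the wish to keep this quantity low for every value.

A measurement does not achieve that by itself, and the publisher has good reason to manipulate. Akbarpour and Li [1] call an auction *credible* if the seller cannot profit from deviations that no single bidder can detect. They study optimal single-item auctions with symmetric independent values in which only winners pay. The only credible sealed-bid one is the first-price auction, and the only credible truthful one is the ascending auction. Ad auctions have no time for an ascending clock, so this *trilemma* seems to rule out what the DSP wants.

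In this paper we use the test bid to enforce incentive compatibility. By Myerson's lemma, an auction is IC when payments satisfy a linear identity and the allocation is monotone. The linear identity can be estimated without bias from a single randomized bid, so a contract can settle it on the spot through a refund. Monotonicity cannot be checked from a single bid. We show that, for independent regular values, it does not have to be: once the refund is in place, the publisher chooses a monotone allocation out of self-interest.

We assume throughout that values are independent with finite means, that all parties are risk-neutral, and that the feasibility constraint is downward-closed. Each DSP is trusted to follow its contract. It sees only its own advertiser, holds no money, and has no say in the allocation. The publisher must honor the payments in the contract, since a failure to do so is visible, and is otherwise unconstrained.

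We study two problems. In the *prior-free problem* the DSPs know nothing about the market. For regular priors, one fixed sealed-bid contract gives credibility, zero IC regret and a $1-\gamma$ fraction of the optimal revenue, with refunds of at most $1/\gamma$ times the value. In the *known-prior problem* a contract may depend on the prior. Here we obtain the same guarantee for all priors, up to an arbitrarily small additive loss, and a lower bound of the same order. These results are consistent with the trilemma because the publisher never learns whether a bid is a test until it has allocated, and because a little revenue is lost.

Section 2 sets up the model. Sections 3 and 4 treat the two problems. Section 5 considers a DSP that adopts the contract alone, and shows how to do without trusted DSPs. The lower bound is proved in the Appendix.

### 1.1 Related Work

Black-box tests of IC were introduced by Lahaie et al. [13]. Later work estimates or tests the distance from IC [3, 7, 10, 15]. These papers take the auction as given and do not model the seller's response.

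A second line of work avoids the trilemma using cryptographic commitments and fines. Ferreira and Weinberg [11] give a two-round single-item auction for monotone hazard rate or bounded priors. Essaidi, Ferreira and Weinberg [9] handle all priors for a single item, with a bounded expected number of rounds. Chitra, Ferreira and Kulkarni [5] use a public broadcast channel. Ganesh and Zhang [12] reach matroid constraints with a public ledger, and show that the deferred-revelation auction of this literature is not credible beyond matroids. Lovén et al. [14] study the trilemma for polymatroids. The auctions in [5, 9, 11, 12] are exactly optimal and pay no refunds, whereas ours loses a $\gamma$ fraction and does pay them. In exchange, ours is sealed-bid and covers every downward-closed constraint.

The resampling procedure and its payment rule are due to Babaioff, Kleinberg and Slivkins [2]. They use it to compute truthful payments from one call to an allocation rule that is *assumed* monotone. Wilkens and Sivan [17] show that its trade-off between refunds and performance is optimal for that task. We let a seller without commitment choose the allocation rule, and prove that it chooses a monotone, nearly optimal one.

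### 1.2 Contributions

Under the assumptions above, we prove three results.

1. For regular priors, a single prior-free contract makes every best response of the publisher agree almost surely with a truthful auction that earns $(1-\gamma)\mathrm{OPT}$ or more (Theorem 3.1). To our knowledge, this is the first credible, truthful and nearly optimal auction for all downward-closed constraints.
2. If each DSP knows its own advertiser's prior, regularity is unnecessary. The revenue bound is unchanged for finite supports, and drops by an arbitrarily small amount otherwise (Theorem 4.2).
3. With refunds bounded by $L$ times the value, a loss of order $1/L$ is necessary for some priors. This holds for interactive protocols without cryptography under every non-matroid constraint, and for sealed-bid protocols already with one slot (Theorem 4.3).

## 2 Model and Preliminaries

### 2.1 Advertisers and the Publisher

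There are $n$ advertisers with independent values $v_i\sim F_i$ on $[0,\infty)$, each of finite mean. An advertiser who receives $x_i$ and pays $p_i$ has utility $v_ix_i-p_i$.

The publisher chooses $x$ from a nonempty compact set $X\subseteq[0,1]^n$. We assume that $X$ is *downward-closed*: setting a coordinate of a feasible vector to zero keeps it feasible. Examples are position auctions and pages on which some ads conflict. The publisher knows $X$ and the priors. We write $\mathrm{OPT}$ for the optimal revenue of a truthful, individually rational mechanism when the publisher can commit.

A prior is *regular* if it has a density $f$ that is positive exactly on an interval $(\underline v,\bar v)$, with $\bar v\le\infty$, and the virtual value $\varphi(v)=v-(1-F(v))/f(v)$ is nondecreasing there.

**Lemma 2.1** (Myerson [16]; see [8] for finite supports).

*(a) Let $g(v)$ be an advertiser's expected allocation at report $v$. If $g$ is nondecreasing and the expected payment is*
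$$v\,g(v)-\int_0^v g(z)\,dz, \tag{1}$$
*then truthful reporting is optimal. Conversely, in a truthful, individually rational mechanism, $g$ is nondecreasing and the payment is at most (1).*

*(b) For regular priors, $\mathrm{OPT}=\mathbb E\max_{x\in X}\sum_i\varphi_i(v_i)x_i$. For finitely supported priors the same holds with ironed virtual values.*

### 2.2 Contracts

Each advertiser gives a report to its own DSP. A *contract* is a public specification of a conversation between that DSP and the publisher. In each exchange, the publisher makes a move that is legal given the conversation so far. The DSP then answers at random, with a distribution that depends only on the report and that conversation. Message spaces are standard Borel. A finished conversation determines $x_i$ and $p_i$.

A contract is *sealed-bid* if the DSP sends one message, the publisher names $x_i$, and the DSP announces $p_i$, which is zero when $x_i=0$.

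The publisher may interleave the conversations as it likes, and must finish those it starts. It may also leave an advertiser uncontacted, in which case $x_i=p_i=0$. A publisher strategy is *admissible* if it almost surely terminates with $x\in X$. A *protocol* consists of the contracts and a prescribed admissible strategy.

**Definition 2.2.** A protocol

- is *truthful* if, under the prescribed strategy, reporting $v_i$ maximizes the expected utility of $i$, for every $i$, every $v_i\ge0$ and all reports of the others;
- is *credible* if, when reports are truthful, no admissible strategy earns more expected revenue than the prescribed one;
- has *refund bound* $L\ge1$ if $0\le v_ix_i-p_i\le Lv_i$ in every legal conversation with report $v_i$.

A truthful protocol has zero IC regret at every value. The refund bound includes individual rationality on every run.

### 2.3 More Related Work

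Bester and Strausz [4] showed that noisy communication can help a principal who has limited commitment. Our lower bound uses the product structure of transcript probabilities. It is close in spirit to the proof that the OR of two bits cannot be computed privately [6].

## 3 The Prior-Free Problem

Algorithm 1 is the procedure of [2], restricted to a closed set $S\subseteq[0,\infty)$ of allowed bids that contains $0$. Let $\lfloor z\rfloor_S$ be the largest element of $S$ that is at most $z$. The prior-free contract takes $S=[0,\infty)$.

> **Algorithm 1: Test-and-Refund$(S,\gamma)$ on report $v$**
>
> 1. Set $r\leftarrow\lfloor v\rfloor_S$ and $b\leftarrow r$.
> 2. Toss a coin with heads probability $\gamma$ until it shows tails. After each head, draw $U$ uniformly from $(0,1)$ and set $b\leftarrow\lfloor Ub\rfloor_S$. The bid is a *test* if there was at least one head.
> 3. Send $b$ to the publisher, who names the allocation $x$.
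> 4. Pay $\rho x$, where $\rho=-(1/\gamma-1)r$ if the bid is a test and $\rho=r$ otherwise.

This contract is sealed-bid. It has refund bound $1/\gamma$, because $0\le v-\rho\le v-r+r/\gamma\le v/\gamma$.

Define the *score* of a bid as its expected price under truthful reporting,
$$\psi_i(b)=\mathbb E[\rho_i\mid b_i=b].$$
A *score-maximizing rule* collects all bids and measurably selects an $x\in X$ that maximizes $\sum_i\psi_i(b_i)x_i$. Ties may be broken in any way.

**Theorem 3.1.** *Let $\gamma\in(0,1)$, and let every DSP run Test-and-Refund$([0,\infty),\gamma)$. For all independent regular priors with finite means and every downward-closed $X$, the following hold for the scores defined in Section 3.1.*

1. *Against truthful reports, an admissible strategy maximizes revenue if and only if it maximizes $\sum_i\psi_i(b_i)x_i$ almost surely.*
2. *Every score-maximizing rule gives a truthful, credible protocol with refund bound $1/\gamma$.*
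3. *Its revenue is at least $(1-\gamma)\mathrm{OPT}$.*

We rely on the following property of the procedure, which holds for any $S$.

**Lemma 3.2** ([2]). *Let $x:S\to[0,1]$ be measurable, and let $g(v)=\mathbb E[x(b)]$ at report $v$. The expected payment equals (1). If $x$ is nondecreasing, then so is $g$.*

*Proof.* Conditional on a test, $b$ is distributed as the bid at the report $Ur$. The expected payment is therefore
$$r\,g(r)-\gamma\cdot\frac r\gamma\,\mathbb E[g(Ur)]=r\,g(r)-\int_0^r g.$$
This equals (1) because $g$ is constant on $[r,v]$. For fixed coins and uniforms, $b$ is nondecreasing in $v$, which gives the second claim. ∎

### 3.1 Proof of Theorem 3.1

Call a function $\psi$ on $S$ *rising* if $\psi(b)\ge0$ and $b'>b$ imply $\psi(b')>\psi(b)$. We first show that rising scores suffice. We then show that regular priors have rising scores, and finally we bound the revenue.

**Lemma 3.3.** *Suppose that DSP $i$ runs Algorithm 1 with a set $S_i$, and that each score has a rising version $\psi_i$. Then parts 1 and 2 of Theorem 3.1 hold.*

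*Proof.* Draw all the pairs $(b_i,\rho_i)$ in advance. They are independent, and $\mathbb E|\rho_i|\le2\,\mathbb Ev_i$. The publisher names $x_i$ before it sees the payment of $i$. So $x_i$ is a function of $b_i$, the other pairs and the publisher's coins, and
$$\mathbb E[\rho_ix_i]=\mathbb E[\psi_i(b_i)x_i].$$
Summing over $i$ gives part 1 and credibility.

Now fix a score-maximizing rule, the bids $b_{-i}$, and two bids $b_i<b_i'$ with outcomes $x$ and $x'$. We claim that $x_i'\ge x_i$. We may assume $x_i>0$. Downward-closedness then forces $\psi_i(b_i)\ge0$, so $\psi_i(b_i')>\psi_i(b_i)$. Adding the optimality conditions of $x$ and $x'$ gives
$$\big(\psi_i(b_i')-\psi_i(b_i)\big)(x_i'-x_i)\ge0,$$
which proves the claim. By Lemmas 3.2 and 2.1(a), truthful reporting is optimal for each fixed $b_{-i}$. ∎

**Lemma 3.4.** *For a regular prior with finite mean and $S=[0,\infty)$, the score has a rising version with $\psi\ge\varphi$ on $(\underline v,\bar v)$.*

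*Proof.* Conditional on a test, $\ln(v/b)$ is a geometric sum of standard exponentials, so it is exponential with rate $1-\gamma$. Hence $b$ has density $(1-\gamma)b^{-\gamma}v^{\gamma-1}$ on $(0,v)$. Bids that are not tests contribute density $(1-\gamma)f(b)$, at price $b$. We apply Bayes' rule and cancel the factor $(1-\gamma)b^{-\gamma}$. For $0<b<\bar v$ this gives
$$\psi(b)=\frac{b^{1+\gamma}f(b)-(1-\gamma)\int_b^{\bar v}v^\gamma f(v)\,dv}{D(b)},\qquad D(b)=b^\gamma f(b)+\gamma\int_b^{\bar v}v^{\gamma-1}f(v)\,dv>0. \tag{2}$$

In particular $\psi(b)<b$ on $(0,\bar v)$, and $\psi(b)<0$ on $(0,\underline v]$. The remaining bids have probability zero. We set $\psi(0)=-1$, and $\psi(b)=b$ for $b\ge\bar v$. It now suffices to prove that, on $(\underline v,\bar v)$, the score is strictly increasing and at least $\varphi$.

Write $q=1-F$. For a real number $c$, let
$$w_c(v)=f(v)(\varphi(v)-c)=(v-c)f(v)-q(v).$$
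Fubini's theorem gives $\gamma\int_b^{\bar v}v^{\gamma-1}q=\int_b^{\bar v}v^\gamma f-b^\gamma q(b)$. Substituting this in (2) yields
$$D(b)\big(\psi(b)-c\big)=b^\gamma w_c(b)+\gamma\int_b^{\bar v}v^{\gamma-1}w_c(v)\,dv. \tag{3}$$
For $c=\varphi(b)$ the right side is nonnegative, so $\psi(b)\ge\varphi(b)$.

Next let $\underline v<b<b'<\bar v$, and put $c=\psi(b)$. Recall that $c<b$. We show that $\psi(b')>c$.

*Case 1: $\varphi(b')\ge c$.* Then $w_c\ge0$ on $[b',\bar v)$, and $\int_{b'}^{\bar v}w_c=(b'-c)q(b')>0$. So the right side of (3) is positive at $b'$.

*Case 2: $\varphi(b')<c$.* Since $f=q/(v-\varphi)$, on $[b,b']$ we have
$$-w_c(v)=q(v)\cdot\frac{c-\varphi(v)}{(c-\varphi(v))+(v-c)}.$$
Here $c-\varphi(v)$ is positive and nonincreasing, $v-c$ is positive and increasing, and $q$ is positive and decreasing. Thus $w_c$ is strictly increasing on $[b,b']$. Both sides of (3) vanish at $b$. Subtracting (3) at $b$ from (3) at $b'$ gives
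$$D(b')\big(\psi(b')-c\big)=b^\gamma\big(w_c(b')-w_c(b)\big)+\gamma\int_b^{b'}v^{\gamma-1}\big(w_c(b')-w_c(v)\big)\,dv>0.\qquad∎$$

Lemmas 3.3 and 3.4 prove parts 1 and 2. For part 3, let $x^*(v)$ maximize $\sum_i\varphi_i(v_i)x_i$. Let $N$ be the set of advertisers whose bids are not tests. The vector that agrees with $x^*(v)$ on $N$ and is zero elsewhere is feasible. Therefore
$$\max_{x\in X}\sum_i\psi_i(b_i)x_i\ \ge\ \sum_{i\in N}\psi_i(v_i)x_i^*(v)\ \ge\ \sum_{i\in N}\varphi_i(v_i)x_i^*(v). \tag{4}$$
Each advertiser lies in $N$ with probability $1-\gamma$, independently of $v$. Taking expectations and using Lemma 2.1(b) completes the proof. ∎

### 3.2 Discussion

For values uniform on $[0,1]$, formula (2) gives $\psi(b)=(2b^{1+\gamma}-1+\gamma)/(1+\gamma)$. As $\gamma\to0$ this tends to the virtual value $2b-1$. The publisher is never told to use a reserve price. It rejects low bids because they are too likely to be tests by advertisers with high values.

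Theorem 3.1 says that truthful reporting and score maximization form an equilibrium, however ties in the scores are broken. It does not say that the game has no other equilibria.

With refund bound $L=1/\gamma$, the theorem loses a $1/L$ fraction of the revenue. The following variant of the bounds in [17] shows that a prior-free sealed-bid contract must lose $1/(L+1)$.

**Proposition 3.5.** *Fix a sealed-bid contract with refund bound $L$, for one advertiser and one slot. Suppose that for every regular prior with finite mean, some publisher strategy is truthful and earns at least $\alpha\cdot\mathrm{OPT}$. Then $\alpha\le L/(L+1)$.*

*Proof.* Let $u\in[0,Lv]$ be the utility that an advertiser with value and report $v$ would get if it were given the slot. Its distribution depends only on $v$. Fix $\epsilon\in(0,1/2)$.

First take the prior uniform on $[\epsilon,\epsilon+\epsilon^2]$. The revenue is at least $\alpha\epsilon$, and a report $z$ pays at most $z\,g(z)$. So some $z\le2\epsilon$ has $g(z)\ge\alpha/(1+\epsilon)$. Any value $v\ge1$ could report $z$, so truthfulness gives $\mathbb E[u\mid v]\ge\alpha(1-2\epsilon)/(1+\epsilon)$.

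Now take the prior uniform on $[1,1+\epsilon]$, for which $\mathrm{OPT}\ge1$. The payment is at most $\max(v-u,0)\le v-u/L$. Hence
$$\alpha\le1+\epsilon-\frac{\alpha(1-2\epsilon)}{(1+\epsilon)L}.$$
Letting $\epsilon\to0$ gives the claim. ∎

## 4 The Known-Prior Problem

For an irregular prior, the score (2) need not be rising. A DSP that knows the prior can restore this property by allowing only certain bids.

Suppose first that the prior has finite support, and let $q(z)=\Pr[v\ge z]$. Take the least concave majorant of the origin and the points $(q(z),zq(z))$, for $z$ in the support. Let $z_1<\dots<z_m$ be the values that give the vertices of its strictly increasing part, other than the origin. The DSP uses $S=\{0,z_1,\dots,z_m\}$.

Put $q_j=q(z_j)$, $q_{m+1}=0$, $f_j=q_j-q_{j+1}$ and $\Delta_j=z_{j+1}-z_j$, with $\Delta_m=0$. The slopes of the majorant are
$$\varphi_j=z_j-\Delta_jq_{j+1}/f_j,\qquad 0<\varphi_1<\dots<\varphi_m=z_m. \tag{5}$$
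A value that rounds down to $z_j$ has ironed virtual value $\varphi_j$. A value that rounds down to $0$ has ironed virtual value at most $0$.

**Lemma 4.1.** *With this set $S$, the score is rising, and $\psi(z_j)\ge\varphi_j$ for $1\le j\le m$.*

*Proof.* If $m=0$ there is nothing to prove. Otherwise $\psi(0)<0$, because the price of a zero bid is never positive and is sometimes negative. Also $\psi(z_j)\le z_j$, because $\rho\le b$.

Let $g_{kj}=\Pr[b=z_j\mid r=z_k]$, which vanishes for $k<j$. Let $\nu_j=\sum_kf_kg_{kj}>0$ be the probability of the bid $z_j$. Applying Lemma 3.2 to the indicator of $z_j$ gives
$$\nu_j\psi(z_j)=\sum_kf_k\Big(z_kg_{kj}-\sum_{1\le l<k}\Delta_lg_{lj}\Big)=\sum_kf_k\varphi_kg_{kj}.$$
So $\psi(z_j)$ is an average of $\varphi_j,\dots,\varphi_m$, and it is at least $\varphi_j$.

Splitting on the last resampling step gives $g_{kj}=(1-\gamma)\mathbf 1\{k=j\}+\gamma\sum_{l>j}g_{kl}\Delta_j/z_l$. For any $c$, the numbers $h_j=\nu_j(\psi(z_j)-c)$ therefore satisfy
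$$h_j=(1-\gamma)f_j(\varphi_j-c)+\gamma\Delta_j\sum_{l>j}h_l/z_l. \tag{6}$$

Fix $1\le j<m$ and take $c=\psi(z_j)$, so that $h_j=0$. It suffices to show that $h_{j+1}>0$. This is clear if $\varphi_{j+1}>c$. Otherwise $\varphi_j<\varphi_{j+1}\le c\le z_j$, and in particular $j+1<m$. For $k\in\{j,j+1\}$, equation (5) gives
$$w_k:=\frac{f_k(\varphi_k-c)}{\Delta_k}=-q_{k+1}\cdot\frac{c-\varphi_k}{(c-\varphi_k)+(z_k-c)}.$$
The last fraction is positive for $k=j$. For $k=j+1$ it is nonnegative and no larger. Since $q_{j+2}<q_{j+1}$, we get $w_{j+1}>w_j$. Divide (6) by $\Delta_j$, do the same at $j+1$, and subtract:
$$h_{j+1}\Big(\frac1{\Delta_{j+1}}+\frac\gamma{z_{j+1}}\Big)=(1-\gamma)(w_{j+1}-w_j)>0.\qquad∎$$

**Theorem 4.2.** *Let $\gamma\in(0,1)$ and $\epsilon>0$, and let the priors be independent with finite means. There are finite sets $S_i$, each depending only on $F_i$ and $\epsilon/n$, with the following property. If DSP $i$ runs Test-and-Refund$(S_i,\gamma)$, then for every downward-closed $X$, parts 1 and 2 of Theorem 3.1 hold and the revenue is at least $(1-\gamma)\mathrm{OPT}-\epsilon$. For finitely supported priors one may take $\epsilon=0$.*

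*Proof.* For finite supports, parts 1 and 2 follow from Lemmas 3.3 and 4.1. For the revenue, let $x^*$ maximize ironed virtual welfare and give nothing to values that round to $0$. The argument of (4) then applies, with $\psi_i(r_i)$ in place of $\psi_i(v_i)$.

For general priors, round values down to the grid $G=\{0,\sigma,2\sigma,\dots,M\}$. For each advertiser, choose $\sigma$ and $M$ so that $\sigma+\mathbb E(v_i-M)_+\le\epsilon/n$. Build $S_i\subseteq G$ from the rounded prior. Algorithm 1 behaves identically on $v_i$ and on $\lfloor v_i\rfloor_G$. So it remains to show that rounding lowers $\mathrm{OPT}$ by at most $\epsilon$.

Take a monotone allocation rule for the original priors, with payments (1). Given rounded values, redraw each value from its prior conditioned on its grid cell, and apply the rule. The new rule is monotone. Fix the redrawn values of the other advertisers. The original rule for $i$ is then a mixture of threshold rules. A threshold $\theta$ that sells with probability $\kappa\le\Pr[v_i\ge\theta]$ earns $\theta\kappa$. Its new version also sells with probability $\kappa$, and never sells below $\lfloor\theta\rfloor_G$. It therefore earns at least $\lfloor\theta\rfloor_G\,\kappa$. The difference is at most $\sigma+(\theta-M)_+\kappa\le\epsilon/n$. ∎

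For a single item, the ascending auction needs no refunds and loses nothing [1]. One might hope that interaction removes the loss in general. It does not, as we prove in the Appendix.

**Theorem 4.3.** *In each of the following cases there are independent priors, with at most two values each, such that for all $L\ge1$, every truthful, credible protocol with refund bound $L$ earns at most*
$$\Big(1-\frac{10^{-6}}{nL}\Big)\mathrm{OPT}.$$

*(a) $X\subseteq\{0,1\}^n$ is any downward-closed set system that is not a matroid. The contracts are any contracts in the sense of Section 2.2.*

*(b) There is one indivisible slot, $n=2$, and the contracts are sealed-bid.*

In both cases the contracts may depend on $X$ and on all the priors. The model excludes public ledgers, and sealed commitments that the publisher forwards between advertisers. Taking $n=3$ in part (a) and $\gamma=1/L$ in Theorem 4.2 gives the optimal rate.

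**Corollary 4.4.** *Let $L>1$. In the worst case over downward-closed constraints and independent priors with finite means, truthful, credible protocols with refund bound $L$ must lose a $\Theta(1/L)$ fraction of $\mathrm{OPT}$. Sealed-bid protocols attain this rate.*

## 5 Extensions and Discussions

### 5.1 A single DSP

The guarantee on IC regret does not require the other buyers to adopt the contract. Suppose that one DSP runs the prior-free contract. The publisher observes a signal $\xi$, such as user data and competing first-price bids. The signal may be correlated with the advertiser's value, but it is unaffected by the report and by the DSP's coins.

The publisher picks $x$ from a compact subset of $[0,1]$ that contains $0$. It earns $R_\xi(x)$ from all other sources, where $R_\xi$ is continuous and $R_\xi(x)\le R_\xi(0)$.

**Proposition 5.1.** *Suppose that, given each $\xi$, the value is regular with finite mean. Then every best response of the publisher to truthful reporting agrees almost surely with a rule under which the advertiser has zero IC regret at every value.*

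*Proof.* Let $\psi_\xi$ be the score for the conditional prior. It is rising by Lemma 3.4. A best response maximizes $\psi_\xi(b)x+R_\xi(x)$ almost surely, and we modify it on a null set so that it always does. If $x>0$ is a maximizer, then $\psi_\xi(b)\ge0$. Adding the optimality conditions at two bids cancels $R_\xi$, so $x$ is nondecreasing in $b$, as in Lemma 3.3. Lemmas 3.2 and 2.1(a) now apply for each $\xi$. ∎

### 5.2 Removing the trusted DSP

Suppose that values and reports lie in $[0,H]$. Assume perfectly hiding and binding commitments, the idealization used in [12]. Each advertiser can then run Algorithm 1 itself, as follows.

1. The advertiser posts a deposit $H$, and commits to its report and to a uniform $\omega\in[0,1)$.
2. The publisher replies with a uniform $\omega'\in[0,1)$.
3. The advertiser computes and sends its bid, using $\omega+\omega'\bmod1$ as the random seed.
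4. The publisher collects the bids, treats missing ones as $0$, and names the allocations.
5. The advertiser opens its commitment. If the opening matches the bid, the deposit is returned and the contract is settled. Otherwise the advertiser loses both the deposit and the allocation.

**Proposition 5.2.** *For values in $[0,H]$ and ideal commitments, the truthfulness, credibility and revenue guarantees of Theorems 3.1 and 4.2 hold for this implementation, under the same assumptions on the priors.*

*Proof.* Against the prescribed publisher, the seed is uniform however $\omega$ is chosen. After seeing the seed, an advertiser gets at least $-H$ by completing the steps correctly, and exactly $-H$ otherwise. So completing them is optimal. The only remaining choice is the report, and it has the same consequences as with a DSP.

Against honest advertisers, hiding makes each seed uniform and independent of the value and of $\omega'$. Until step 5, the publisher learns only $b_i$ about the pair $(b_i,\rho_i)$. The proof of Lemma 3.3 therefore applies unchanged. ∎

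No advertiser has to verify anything about another, so no broadcast channel is needed.

## 6 Conclusion

With independent values and a downward-closed constraint, a DSP can secure truthfulness from a self-interested publisher without seeing its auction. It needs either regular priors or knowledge of its advertiser's prior. The refund on a test bid enforces Myerson's payment identity, and the publisher's own optimization supplies monotonicity and nearly optimal revenue. The cost is noise in the payments: in our model, refunds of order $1/\gamma$ times the value are necessary and sufficient for a worst-case loss of $\gamma$. We leave open whether a prior-free contract can handle irregular priors, and what can be enforced for multi-parameter or generally correlated values.

## A Appendix

### A.1 Proof of Theorem 4.3(a)

We construct an instance in which a nearly optimal protocol must become almost sure that one advertiser has a low value while that advertiser can still win. The publisher exploits this moment to charge low and high values different prices.

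**The instance.** Since $X$ is not a matroid, there are feasible sets $I,J$ with $|J|=|I|+1$ such that no element of $J\setminus I$ can be added to $I$. Choose such a pair with $|I\setminus J|$ minimal. The set $I\setminus J$ is nonempty. Pick $A$ in it and let $K=I-A$.

Apply minimality to $K$ and to $J$ with one element of $J\setminus I$ removed. This gives $B\in J\setminus I$ with $K+B$ feasible. Applying it to $K+B$ and $J$ gives $C\in J\setminus I$ with $K+B+C$ feasible. So $K+A$ and $K+B+C$ are feasible, while $K+A+B$ and $K+A+C$ are not.

Let $a=1/32$, $\ell=1+a/2$ and $h=2$. Advertisers $B$ and $C$ have value $\ell$ or $h$ with equal probability. Their virtual values are $2\ell-h=a$ and $2$. Advertiser $A$ has value $3a$, and members of $K$ have value $1$. All others have value $0$. They pay nothing, and we ignore their allocations.

Virtual welfare is maximized by $K+A$ when $(v_B,v_C)=(\ell,\ell)$, and by $K+B+C$ otherwise. Every other feasible outcome, which we call an *error*, is worse by at least $a$. Also $\mathrm{OPT}\le|K|+2\ell+3a\le n$.

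**Consequences of near-optimality.** Fix a truthful, credible protocol with refund bound $L$ and revenue $\mathrm{OPT}-\delta$. Put $e=128\delta$. Let $g(y,z)$, $U(y,z)$ and $P(y,z)$ be the expected allocation, utility and payment of $B$ when $(v_B,v_C)=(y,z)$. Then
$$P(\ell,z)+P(h,z)=a\,g(\ell,z)+2g(h,z)-s(z),$$
where
$$s(z)=U(h,z)+U(\ell,z)-(h-\ell)g(\ell,z).$$
Truthfulness gives $U(h,z)\ge U(\ell,z)+(h-\ell)g(\ell,z)$, so $s(z)\ge2U(\ell,z)\ge0$. The same holds for $C$, and every other advertiser pays at most its value times its allocation. Therefore
$$\delta\ge a\Pr[\text{error}]+\tfrac14\big(s(\ell)+s(h)\big).$$

It follows that the error probability is at most $4\delta/a=e$ at each of the four profiles, and that $s(z)\le4\delta\le e$. In particular $U(h,\ell)\le s(\ell)+g(\ell,\ell)\le2e$. We obtain
$$g(\ell,\ell)\le e,\qquad g(\ell,h),\,g(h,\ell)\ge1-e,\qquad U(\ell,z)\le e,\qquad P(h,\ell)\ge2-4e. \tag{7}$$
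The same bounds hold for $C$. Moreover, $A$, $B$ and $C$ together pay at most $3a+2\ell=17/8$ in expectation.

**A stopping time.** Let $\mathbb P_{yz}$ be the law of the prescribed run at the profile $(y,z)$, including the publisher's coins. Each answer of $B$'s DSP has two possible distributions, one for each value. Take their densities with respect to their average. Let $\pi_B^y(t)$ be the product of the densities for value $y$, over $B$'s answers in the first $t$ exchanges of the run. Define $\pi_C^z(t)$ in the same way. Under $\mathbb P_{yz}$, the first $t$ exchanges have density $\pi_B^y(t)\pi_C^z(t)$ with respect to a measure that does not depend on $(y,z)$.

Let $\eta=1/(32L)$. Let $\tau_B$ be the first $t$ with $\pi_B^h(t)\le\eta\,\pi_B^\ell(t)$, or $\infty$ if there is none. Define $\tau_C$ likewise. An exchange involves only one DSP, so these times differ when they are finite. On runs with $\tau_B=\infty$ we have $\mathbb P_{\ell\ell}\le\mathbb P_{h\ell}/\eta$. Hence, by (7),
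$$\mathbb P_{\ell\ell}[\tau_B=\infty]\le\mathbb P_{\ell\ell}[B\text{ wins}]+\tfrac1\eta\,\mathbb P_{h\ell}[B\text{ loses}]\le2e/\eta.$$
After exchanging the names of $B$ and $C$ if necessary, the event $E=\{\tau_B<\tau_C\}$ satisfies
$$\mathbb P_{\ell\ell}[E]\ge\tfrac12-e/\eta,\qquad \mathbb P_{h\ell}[E]\le\eta. \tag{8}$$
The second bound follows by comparing densities at time $\tau_B$.

**The deviation.** The publisher contacts only $K+B+C$, so any outcome is feasible. With each of these advertisers it runs a separate copy of the prescribed strategy, in which it simulates all the other DSPs.

With a member of $K$, it draws the simulated values from the priors. The expected payment is unchanged.

With $C$, it simulates $v_B=\ell$. By (7), the expected payment is at least $\frac12(2-4e)-\frac12e\ge1-3e$.

With $B$, it simulates $v_C=\ell$. If $E$ occurs, it draws the answers of $C$'s DSP after time $\tau_B$ as though $v_C=h$. Let $\mathbb Q_y$ be the law of this run when $v_B=y$. It agrees with $\mathbb P_{y\ell}$ outside $E$, and gives $E$ the same probability. On $E$, its density with respect to $\mathbb P_{yh}$ is
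$$\pi_C^\ell(\tau_B)/\pi_C^h(\tau_B)<1/\eta, \tag{9}$$
because $\tau_B<\tau_C$. In particular the run terminates almost surely, and $B$ sees a conversation that could have arisen under the prescribed strategy. We bound the payment of $B$ at each value.

- If $v_B=h$, the payment always lies in $[-2L,2]$. By (7) and (8), its expectation is at least $2-4e-4\eta L$.
- If $v_B=\ell$, the payment is at least $x_B-u_B$, where $u_B\ge0$ is the realized utility. By (7) and (9), the probability that $E$ occurs and $B$ loses is at most $e/\eta$. So $B$ wins with probability at least $\frac12-2e/\eta$. The expected utility is at most $U(\ell,\ell)+U(\ell,h)/\eta\le2e/\eta$. The expected payment is therefore at least $\frac12-4e/\eta$.

Altogether, the deviation collects at least $\frac94-2\eta L-7e/\eta$ from $B$ and $C$. By credibility this is at most $17/8$, so
$$2\eta L+7e/\eta\ge\tfrac18. \tag{10}$$
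With $\eta=1/(32L)$ we get $e\ge1/(3584L)$, and hence $\delta=e/128\ge10^{-6}/L$. Since $\mathrm{OPT}\le n$, the claim follows. ∎

### A.2 Proof of Theorem 4.3(b)

Let $B$ be as above, and let its rival have value $3a$ or $0$ with equal probability. The rival pays at most its value times its allocation. The optimal auction gives the slot to the rival, at price $3a$, when the values are $(\ell,3a)$. Otherwise it gives the slot to $B$. Any other outcome loses at least $a$. The derivation of (7) therefore applies to $B$, with the rival's values $3a$ and $0$ in the roles of $v_C=\ell$ and $v_C=h$. The total revenue is at most $\mathrm{OPT}\le\ell+3a<11/8$.

Draw the single message of $B$'s DSP in advance. Let $E$ be the event that its density under $h$ is at most $\eta$ times its density under $\ell$. Then $\Pr[E\mid v_B=h]\le\eta$. The allocation of $B$ depends on $v_B$ only through this message. So the bound on $\mathbb P_{\ell\ell}[\tau_B=\infty]$ carries over, and $\Pr[E\mid v_B=\ell]\ge1-2e/\eta$.

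The publisher deviates by contacting only $B$ and reading its message first. It then runs the prescribed strategy with a simulated rival, whose value is $0$ on $E$ and $3a$ otherwise. If that run never contacts $B$, it sets $x_B=0$.

As before, the value $h$ pays at least $2-4e-4\eta L$ in expectation. By (7), the value $\ell$ wins with probability at least $1-2e/\eta-e$ and has expected utility at most $2e$. It therefore pays at least $1-5e/\eta$. The deviation earns at least $\frac32-2\eta L-7e/\eta$. Credibility again gives (10), and so $\delta\ge10^{-6}/L$. Since $\mathrm{OPT}\le2$, the claim follows. ∎
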